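# A SHORT PROOF OF THE OPTIMAL MEAN SQUARE ERROR THEOREM FOR LENGTH BIASED DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Richardson, Kazempour, and Bhattacharyya (1991) estimated a density $f$ at a fixed $x>0$ from a length biased sample by multiplying a kernel estimator by $\phi_n/x$, where $\phi_n$ estimates the mean $\mu$ of $f$. Their main theorem gives the optimal window width and the optimal asymptotic mean square error, and compares the latter with that of an unweighted sample. They proved it for a general $\phi_n$ under regularity conditions, which they then checked for the harmonic mean. A shorter proof of both parts is given here.

For a general $\phi_n$, the theorem is read from two exact moment formulas under a subset of the original conditions. For the harmonic mean, the checking of those conditions is avoided altogether. Suppose that the kernel is a bounded, even density with compact support, the window width $h_n$ tends to zero, and $E(X_1^{-2})<\infty$. Then the first two moments of the estimator are $1+O(n^{-1})$ times those obtained with $\mu$ known. If also $f(x)>0$ and $f''(x)$ exists, the theorem follows from the ordinary kernel expansion, with no positive moment of $X_1$ and without the condition $nh_n^2\to\infty$.

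KEYWORDS: Length biased sample, kernel estimator, harmonic mean, inverse moment, optimal window width.

## 1. INTRODUCTION

Let $f$ be a probability density on $(0,\infty)$ with finite mean $\mu$, extended by zero to the real line. Under *length biased* sampling the observations $X_1,\dots,X_n$ are independent with density $g(s)=sf(s)/\mu$. Cox (1969) studied this model for textile fibres and estimated $\mu$ by the harmonic mean. Bhattacharyya, Franklin, and Richardson (1988) estimated $f(x)$ by substituting estimators of $\mu$ and $g(x)$ in the relation $f(x)=\mu g(x)/x$.

Richardson, Kazempour, and Bhattacharyya (1991), cited below as RKB, found the optimal asymptotic mean square error of this estimator. Their Theorem 3.3 treats a general estimator $\phi_n$ of $\mu$, under conditions on its conditional moments and their derivatives. Their Remark 3.1 applies the theorem to the harmonic mean, and the main difficulty lies there. The verification, given in outline, uses four positive moments of $X_1$, derivatives of a conditional expectation, and a five-term decomposition of a covariance.

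Jones (1991) introduced a different kernel estimator for the same problem. Borrajo, González-Manteiga, and Martínez-Miranda (2017) obtained its mean and variance by expanding a ratio of two averages, assuming at least that $E(X_1^{-6})<\infty$. Such ratios also arise in self-normalized importance sampling; Deligiannidis, Jacob, Khribch, and Wang (2024) give bias and moment results for a test function that does not vary with $n$.

The argument here rests on positivity. The first two moments of the estimator are integrals, against nonnegative weights, of moments of $\phi_n$ with one or two observations held near $x$. For the harmonic mean these conditional moments are $\mu$ or $\mu^2$ up to a factor $1+O(n^{-1})$, and the factor comes outside the integrals. An error of order $n^{-1}$ is negligible beside a variance of order $(nh_n)^{-1}$. Hence $\mu$ may be treated as known, and no covariance or derivative involving $\phi_n$ has to be estimated.

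Theorem 3.2 below contains Theorem 3.3 of RKB, both for a general $\phi_n$ and for the harmonic mean. The conditional moments, and the conditioning that produces them, are taken from RKB. For a general $\phi_n$ the proof is a condensed form of theirs which drops two hypotheses. The new step is the comparison in Theorem 2.1, which, with Lemma A, replaces their treatment of the harmonic mean. Lemma A is an inverse moment estimate of a familiar kind (see Wu, Shi, and Miao, 2009, and Sung, 2010), proved with the bound of Chernoff (1952). No novelty is claimed for it or for the classical Lemma 3.1, but both are proved in full.

## 2. MEAN SQUARE ERROR

Fix $x>0$, let $n\ge3$, and write $h=h_n>0$. For a statistic $\phi_n=\phi_n(X_1,\dots,X_n)$, define

$$\hat g_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \hat f_n(x)=\frac{\phi_n\,\hat g_n(x)}{x},\qquad f_n^*(x)=\frac{\mu\,\hat g_n(x)}{x}. \tag{2.1}$$

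Thus $f_n^*(x)$ is the estimator one would use if $\mu$ were known.

NOTATION

$$\psi_n(s)=E\phi_n(s,X_2,\dots,X_n),\qquad \delta_n(s)=E\phi_n^2(s,X_2,\dots,X_n),$$

$$\gamma_n(s,t)=E\phi_n^2(s,t,X_3,\dots,X_n).$$

In any expression involving $y$ or $z$, the letters $s$ and $t$ stand for $x-hy$ and $x-hz$. Integrals without limits are over the real line.

*Assumptions*

**A:** The kernel $K$ is a bounded, even probability density, $\phi_n$ is symmetric in its arguments, and $h\to0$.

**H:** The kernel $K$ has compact support and, uniformly for $s,t\in[x/2,2x]$,

$$\psi_n(s)=\mu+O(n^{-1}),\qquad \delta_n(s)=\mu^2+O(n^{-1}),\qquad \gamma_n(s,t)=\mu^2+O(n^{-1}).$$

REMARK 2.1. If $K$ has compact support and $E(X_1^{-2})<\infty$, then the harmonic mean $\phi_n=n/\sum_1^nX_i^{-1}$ satisfies H. The proof is in the Appendix.

Put $U_i=h^{-1}\phi_nK((x-X_i)/h)$, so that $x\hat f_n(x)$ is the average of $U_1,\dots,U_n$. By symmetry, this average has mean $EU_1$ and second moment $n^{-1}EU_1^2+(1-n^{-1})EU_1U_2$. Conditioning on $X_1$, or on $X_1$ and $X_2$, gives

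$$xE\hat f_n(x)=\int\psi_n(s)\,g(s)K(y)\,dy, \tag{2.2}$$

$$x^2E\hat f_n^2(x)=\frac1{nh}\int\delta_n(s)\,g(s)K^2(y)\,dy+\frac{n-1}{n}\iint\gamma_n(s,t)\,g(s)g(t)K(y)K(z)\,dy\,dz. \tag{2.3}$$

These formulas are valid whenever the first integral in (2.3) is finite, since the $U_i$ are then square integrable. That is the case for large $n$ under H, and also under G(2) of the next section.

THEOREM 2.1. Under A and H,

$$E[\hat f_n(x)^k]=(1+O(n^{-1}))\,E[f_n^*(x)^k],\qquad k=1,2.$$

*Proof.* The moments of $f_n^*(x)$ are given by (2.2) and (2.3) with the constants $\mu,\mu^2,\mu^2$ in place of $\psi_n,\delta_n,\gamma_n$. For large $n$, only values $s,t\in[x/2,2x]$ contribute to the integrals. There each of the three functions equals its constant times $1+O(n^{-1})$, uniformly. All the remaining factors are nonnegative, so the same relative error holds for the integrals and for their sum. □

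REMARK 2.2. The estimator of Jones (1991) is the harmonic mean times $(nh)^{-1}\sum_1^nK((x-X_i)/h)/X_i$. The extra factors $1/X_i$ are positive, so under A and the conditions of Remark 2.1 the same proof gives Theorem 2.1 for that estimator as well.

## 3. ORDER OF CONVERGENCE

Let $\tilde f_n(x)$ be the kernel estimator of Rosenblatt (1956) and Parzen (1962), computed from $n$ independent observations with density $f$. Put $\kappa=\int y^2K(y)\,dy$ and $\lambda=\int K^2(y)\,dy$. The first assumption below concerns $f$ alone. The second is an alternative to H which allows a kernel of unbounded support. Bounds are required only for large $n$.

*Assumptions*

**S:** $f(x)>0$, $f''(x)$ exists, and $f(x-hy)\le r(y)$ wherever $K(y)>0$, with $y^2K(y)r(y)$ integrable.

**G:**

(1) The function $\Psi_n=\psi_ng$ is twice continuously differentiable on the real line, and $\psi_n(x)-\mu=o(h^2)$. For $0\le u\le1$ and real $y$, $\Psi_n''(x-uhy)\to\mu g''(x)$ and $|\Psi_n''(x-uhy)|\le l(u,y)$, with $y^2K(y)l(u,y)$ integrable in $(u,y)$.

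(2) For each $y$, $\delta_n(s)\to\mu^2$ and $\delta_n(s)g(s)\le m(y)$, with $K^2(y)m(y)$ integrable.

(3) The function $L_n(y,z)=nh[\gamma_n(s,t)-\psi_n(s)\psi_n(t)]g(s)g(t)$ tends to zero pointwise and $|L_n|\le\nu$, with $K(y)K(z)\nu(y,z)$ integrable.

Under S, letting $n\to\infty$ gives $r(y)\ge f(x)>0$ wherever $K(y)>0$, so $\kappa$ is finite. If $K$ has compact support, the first two requirements of S imply the third with $r$ constant, and $g$ then satisfies S as well.

REMARK 3.1. The hypotheses of Theorem 3.3 of RKB imply A, S and G. Indeed, G(1) comes from their E and their smoothness assumptions, G(2) from their C(2) and D(2), and G(3) from their F. Their C(1) and D(1) are not needed. The hypotheses under which their Remark 3.1 asserts that theorem for the harmonic mean imply A, S and H, by Remark 2.1 above.

LEMMA 3.1. Let $K$ and $h$ be as in A, and let $p$ be a density satisfying S in place of $f$. The kernel estimator $p_n(x)$ based on a sample from $p$ satisfies

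$$Ep_n(x)=p(x)+\tfrac12\kappa p''(x)h^2+o(h^2),\qquad nh\operatorname{var}p_n(x)\to\lambda p(x).$$

*Proof.* Write $p(x-w)=p(x)-wp'(x)+w^2q(w)$, where $q(w)\to q(0)=p''(x)/2$ as $w\to0$. Then $|q(w)|\le C(1+p(x-w))$ for all $w$: near zero because $q$ is bounded, and elsewhere by its definition. Set $w=hy$ and integrate against $K^j$, $j=1,2$. The linear term vanishes because $K$ is even, and dominated convergence gives

$$\int K^j(y)p(x-hy)\,dy=p(x)\int K^j(y)\,dy+\tfrac12p''(x)h^2\int y^2K^j(y)\,dy+o(h^2).$$

The left side is $Ep_n(x)$ when $j=1$, and $nh\operatorname{var}p_n(x)+h(Ep_n(x))^2$ when $j=2$. □

Define

$$b=\frac{\kappa\mu g''(x)}{2x},\qquad v=\frac{\lambda\mu f(x)}{x},\qquad b_0=\frac{\kappa f''(x)}2,\qquad v_0=\lambda f(x).$$

By the lemma, $\tilde f_n(x)$ has bias $b_0h^2+o(h^2)$ and variance $(v_0+o(1))/(nh)$.

THEOREM 3.1. Assume A, S, and either H or G. Then

$$\operatorname{bias}\hat f_n(x)=bh^2+o(h^2)+O(n^{-1}),\qquad nh\operatorname{var}\hat f_n(x)\to v, \tag{3.1}$$

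where the term $O(n^{-1})$ may be omitted under G. In both cases,

$$\operatorname{MSE}\hat f_n(x)=\frac{v}{nh}+b^2h^4+o\Big(\frac1{nh}+h^4\Big). \tag{3.2}$$

*Proof.* Suppose that H holds. Lemma 3.1 with $p=g$ shows that $f_n^*(x)$ has bias $bh^2+o(h^2)$ and that $nh\operatorname{var}f_n^*(x)\to(\mu/x)^2\lambda g(x)=v$. By Theorem 2.1, passing from $f_n^*(x)$ to $\hat f_n(x)$ changes the mean by $O(n^{-1})$ and the variance by

$$O\big(n^{-1}E[f_n^*(x)^2]\big)=O\big(n^{-1}+n^{-2}h^{-1}\big)=o\big((nh)^{-1}\big).$$

This proves (3.1).

Suppose instead that G holds. Insert

$$\Psi_n(x-hy)=\Psi_n(x)-hy\Psi_n'(x)+h^2y^2\int_0^1(1-u)\Psi_n''(x-uhy)\,du$$

in (2.2). The linear term again vanishes, and G(1) with dominated convergence gives $E\hat f_n(x)=f(x)+bh^2+o(h^2)$. Subtracting the square of (2.2) from (2.3) yields

$$nhx^2\operatorname{var}\hat f_n(x)=\int\delta_n(s)g(s)K^2(y)\,dy+\frac{n-1}n\iint L_n(y,z)K(y)K(z)\,dy\,dz-h\big(xE\hat f_n(x)\big)^2. \tag{3.3}$$

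By G(2), G(3) and the limit of the mean just found, the three terms tend to $\lambda\mu^2g(x)=x^2v$, $0$ and $0$. This proves (3.1) without the term $O(n^{-1})$.

Finally, that term contributes $O(h^2n^{-1}+n^{-2})=o((nh)^{-1})$ to the squared bias, so (3.2) follows in both cases. □

Identity (3.3) explains why the general case is short. Given the other conditions, the variance limit is equivalent to the convergence of $\iint L_nK(y)K(z)\,dy\,dz$ to zero, so G(3) comes close to assuming it. The argument under H makes no use of $L_n$.

COROLLARY 3.1. Under the assumptions of Theorem 3.1, the following hold for all large $n$.

(i) The variance of $\hat f_n(x)$ is below that of $\tilde f_n(x)$ if $x>\mu$, and above it if $x<\mu$.

(ii) If G holds or $nh^2\to\infty$, the squared bias of $\hat f_n(x)$ is below that of $\tilde f_n(x)$ if $(f'(x)/x)[f''(x)+f'(x)/x]$ is negative, and above it if this quantity is positive.

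*Proof.* We have $v/v_0=\mu/x$. Since $\mu g''(x)=xf''(x)+2f'(x)$, we also have $b^2-b_0^2=\kappa^2(f'(x)/x)[f''(x)+f'(x)/x]$. □

The *asymptotic* mean square error of $\hat f_n(x)$ is the leading part $v/(nh)+b^2h^4$ of (3.2). That of $\tilde f_n(x)$ is $v_0/(nh)+b_0^2h^4$. The *optimal* value of each is its infimum over $h>0$.

THEOREM 3.2. Assume A, S, and either H or G. Then:

(i) if $g''(x)\ne0$, the asymptotic mean square error of $\hat f_n(x)$ is minimized by

$$h_n(x)=\left[\frac{\lambda\,xf(x)}{n\mu\,\kappa^2g''(x)^2}\right]^{1/5};$$

(ii) its optimal value is

$$\frac54\left[\frac{\mu^6f(x)^4g''(x)^2\lambda^4\kappa^2}{n^4x^6}\right]^{1/5};$$

(iii) this is smaller than the optimal value for $\tilde f_n(x)$ if and only if $(\mu/x)^3|g''(x)|<|f''(x)|$.

*Proof.* The inequality of the arithmetic and geometric means, applied to four copies of $v/(4nh)$ and one of $b^2h^4$, gives

$$\frac v{nh}+b^2h^4\ge\frac54\Big(\frac{4b^2v^4}{n^4}\Big)^{1/5}.$$

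If $b\neq0$, equality holds exactly when $h^5=v/(4nb^2)$. If $b=0$, the infimum and the right side are both zero. Substitution gives (i) and (ii). The same formula holds with $b_0$ and $v_0$, so the comparison in (iii) is $|b|v^2<|b_0|v_0^2$, which is the stated inequality. □

For the harmonic mean, Theorem 3.2 thus requires only a bounded, even kernel density with compact support, $E(X_1^{-2})<\infty$, $f(x)>0$, and the existence of $f''(x)$. Expansion (3.2) then holds along every sequence $h_n\to0$. If $g''(x)\ne0$, it follows that the exact mean square error at $h_n(x)$ is asymptotic to the value in (ii), and that no sequence $h_n\to0$ does asymptotically better.

## APPENDIX: PROOF OF REMARK 2.1

LEMMA A. Let $W_1,W_2,\dots$ be independent, identically distributed, nonnegative random variables with mean one and finite variance. Let $j,k\in\{1,2\}$ and $Z=(c+W_{j+1}+\dots+W_n)/n$. Then $EZ^{-k}=1+O(n^{-1})$, uniformly for $c$ in a compact subset of $(0,\infty)$.

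*Proof.* For $a>0$,

$$0\le a^{-k}-1+k(a-1)\le8(a-1)^2+a^{-2}\,1_{\{a<1/2\}}.$$

Indeed, the middle expression equals $(a-1)^2/a$ when $k=1$ and $(a-1)^2(1+2a)/a^2$ when $k=2$. It is therefore at most $8(a-1)^2$ for $a\ge1/2$, and it is less than $a^{-2}$ for $a<1/2$.

Put $a=Z$ and take expectations. Since $EZ-1=(c-j)/n$, $E(Z-1)^2=O(n^{-1})$ and $Z\ge c/n$, we obtain

$$|EZ^{-k}-1|\le O(n^{-1})+(n/c)^2P(Z<1/2).$$

The function $u\mapsto e^{u/2}Ee^{-uW_1}$ has value $1$ and right derivative $-1/2$ at zero, so it takes a value $\rho<1$ at some $u>0$. By Markov's inequality,

$$P(Z<1/2)\le e^{un/2}\big(Ee^{-uW_1}\big)^{n-j}=e^{uj/2}\rho^{\,n-j}.$$

This bound does not depend on $c$ and is $O(n^{-3})$. □

*Proof of Remark 2.1.* The variables $W_i=\mu/X_i$ have mean $\int f=1$ and finite variance, and $\phi_n=\mu n/\sum_1^nW_i$. Holding $X_1=s$ gives $\phi_n=\mu/Z$ with $j=1$ and $c=\mu/s$. Holding $X_1=s$ and $X_2=t$ gives $\phi_n=\mu/Z$ with $j=2$ and $c=\mu/s+\mu/t$. For $s,t\in[x/2,2x]$, both values of $c$ lie in $[\mu/(2x),4\mu/x]$. Lemma A now gives all three estimates in H. □
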